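\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsf{CuPPE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pf}{\mathcal{P}^{*}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
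\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\Dirac}{\mathrm{Dirac}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\defn}{\triangleq}

\title{CuPPE: Heavy Tails Make Near-Optimal\\ Preference-based Pure Exploration Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Preference-based Pure Exploration (PrePEx), a learner samples $K$ arms with $L$-dimensional rewards until it can name the arms that are Pareto optimal for a preference cone. We ask whether the instance-optimal sample complexity $\cT_\nu\log(1/\delta)$ can be approached in time polynomial in both $K$ and $L$. We answer this question for the nonparametric model in which the learner knows only a bound on the $p$-th moment of the sup-norm of the reward. The answer changes at $p=2$. For $p\in(1,2]$ and any fixed $\eps>0$, our algorithm \alg{} runs in polynomial time and uses $(1+O(\eps))\cT_\nu\log(1/\delta)+O_\eps(K\cT_\nu\log(KL(2+\cT_\nu)))$ samples on every instance that meets the moment bound with a fixed margin. The objectives may have any unknown dependence. The cone may be any ordering cone containing the positive orthant, given by a membership oracle. For $p>2$, or without the margin, no constant factor is achievable in this sense unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm rests on a structural fact: for $p\le 2$, the means in a KL ball are covered by polynomially many cubes whose extreme corners can be reached at almost the same KL cost. This turns the non-convex lower bound into an explicit linear programme.
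\end{abstract}

\section{Introduction}

Experiments that compare treatments, designs or policies usually record several outcomes per trial, and each trial is expensive. Fixed-confidence pure exploration measures how few trials an adaptive experiment needs. For scalar outcomes the answer is known precisely. An instance $\nu$ has a characteristic time $\cT_\nu$, and about $\cT_\nu\log(1/\delta)$ samples are necessary and sufficient for error probability $\delta\to0$. This holds for one-parameter exponential families~\citep{gk16} and for laws constrained only by a moment bound~\citep{ajg20}.

\textbf{PrePEx: Motivation.} With $L$ outcomes, the means are partially ordered by a preference cone and the target is the Pareto optimal set~\citep{auer16,at23,sb24}. The characteristic time is still defined, but it now contains a combinatorial problem. To make a dominated arm optimal, an alternative instance must choose, for each dominating arm, a preference on which to overtake it. For the positive orthant there are up to $L^{K-1}$ such choices. An optimal learner has to rule out the cheapest.

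\textbf{PrePEx: Related Works.} Elimination methods are fast, but their gap-based guarantees do not match the characteristic time~\citep{auer16,at23}. For independent Gaussian objectives, \citet{cgk24} solve the inner minimisation exactly in $K^{O(L)}$ time. \citet{kjk25} handle correlated Gaussians by posterior sampling, with a stopping rule that needs more than $1/\delta$ posterior draws. \citet{xue26} prove asymptotic optimality for general orders on Gaussian means, with the max-min problem as a subroutine.

The closest work is FraPPE~\citep{dsb25}. It poses the question below and proposes an answer by reducing the Alt-set to pairs of neighbouring arms. That reduction is not exact. Take two Gaussian arms with means $(1,0)$ and $(0,1)$, identity covariance and the positive orthant. The arms are neighbours, and the preference $\mathbf z\propto(1,1)$ makes the inverse characteristic time in Appendix~B.3 of that paper vanish. The true characteristic time is $8$~\citep{cgk24,xue26}. We therefore regard the question as open, and we do not use that reduction.

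\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Reward model & Cone & Computation\\
\midrule
\citet{cgk24} & Independent Gaussian & Orthant & $K^{O(L)}$ per round\\
\citet{kjk25} & Gaussian, known covariance & Orthant & Over $1/\delta$ draws\\
\citet{xue26} & Independent Gaussian & General & Max-min oracle\\
\alg{} (this paper) & Moment $p\le2$, any dependence & Any $\cC\supseteq\R^L_+$ & Polynomial\\
\bottomrule
\end{tabular}
\caption{Algorithms that attain the characteristic time of their own model as $\delta\to0$.}
\end{table}

\textbf{Contributions.} We study the question of \citet{cgk24}, as extended by \citet{dsb25}: \textit{is statistical optimality compatible with time polynomial in $K$ and $L$, when rewards are non-Gaussian, objectives are dependent and the cone is general?}

(1) \textbf{Tractable Optimisation.} Under a $p$-th moment bound with $p\le2$, we approximate the characteristic time within $1+O(\eps)$ by a linear programme of polynomial size (Theorem~\ref{thm:lp}).

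(2) \textbf{Near-Optimal and Efficient Algorithm.} \alg{} attains this value up to an additive term that is logarithmic in $L$ (Theorem~\ref{thm:main}). It is asymptotically optimal when $\eps$ decreases slowly with $\delta$ (Corollary~\ref{cor:asym}). For $p<2$ and rewards of finite variance, a variant is also polynomial in $1/\eps$ (Theorem~\ref{thm:fast}).

(3) \textbf{A Sharp Threshold.} For $p>2$, no efficient algorithm comes within any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The margin that we require in the moment bound is necessary in the same sense (Theorem~\ref{thm:hard}).

In short, \textit{efficient near-optimal PrePEx is possible exactly when the assumed moment has order at most two}. To our knowledge, no earlier algorithm provably comes within $1+\eps$ of the characteristic time of a PrePEx model with both its running time and its additive sample cost polynomial in $K$ and $L$.

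\section{Problem Formulation: PrePEx under a Moment Bound}

\textbf{Notations.} We write $\|\cdot\|$ for the sup-norm on $\R^L$, $\one$ for the all-ones vector, and $\bmu(Q)$ for the mean of a law $Q$. Inequalities between vectors are coordinatewise. The moment order $p>1$ is rational, and $p'\defn p/(p-1)$. Throughout, $K\ge2$ and $\delta\le1/4$.

\textbf{Problem Formulation.} An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\R^L$ with means $\bmu_k$. Pulling arm $k$ returns an independent draw from $\nu_k$.

\begin{assumption}[Preference Cone]
The cone $\cC$ is closed and convex, $\cC\cap(-\cC)=\{0\}$, and $\R_+^L\subseteq\cC$. The learner can test membership in $\cC$.
\end{assumption}

The inclusion says that more of an objective is never worse. Every solid ordering cone contains a basis of $\R^L$, and so satisfies the assumption in the coordinates of that basis. The moment bound below is then imposed in those coordinates. The cone need not be polyhedral.

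Arm $j$ \textit{dominates} arm $i$ if $\bmu_j-\bmu_i\in\cC\setminus\{0\}$. The Pareto optimal set $\pf(\nu)$ consists of the undominated arms.

\begin{definition}[Moment Model]
Let $\cD_p$ be the set of laws with $\E\|X\|^p\le1$, and let $\cM_p\defn\cD_p^K$. For a \textbf{margin} $\sigma\in[0,1)$, let $\cM_{p,\sigma}$ be the set of instances whose arms all satisfy $\E\|X\|^p\le1-\sigma$.
\end{definition}

Any known bound can be scaled to $1$. For $L=1$ this is the model of \citet{ajg20}. Below, $C$ denotes a constant that depends only on $p$ and $\sigma$ and may change between occurrences.

\begin{definition}[$(1-\delta)$-correct PrePEx]
An algorithm with stopping time $\tau_\delta$ is $(1-\delta)$-correct if, on every $\nu\in\cM_p$, it stops with an answer other than $\pf(\nu)$ with probability at most $\delta$.
\end{definition}

\textbf{Lower Bound.} The Alt-set is $\Lambda(\nu)\defn\{\tilde\nu\in\cM_p:\pf(\tilde\nu)\ne\pf(\nu)\}$. We call an allocation $n\in(0,\infty)^K$ \textit{sufficient} if
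\[
\sum_{k=1}^K n_k\KL{\nu_k}{\tilde\nu_k}\ge1\qquad\text{for all }\tilde\nu\in\Lambda(\nu).
\]
The \textbf{characteristic time} $\cT_\nu$ is the infimum of $\sum_kn_k$ over sufficient allocations. Normalising $n$ gives the usual max-min formula.

\begin{theorem}[Lower Bound~\citep{kcg16,gk16}]
Every $(1-\delta)$-correct algorithm satisfies $\E_\nu[\tau_\delta]\ge\cT_\nu\log\frac1{2.4\delta}$ for all $\nu\in\cM_p$.
\end{theorem}

\textbf{From Lower Bound to Efficient Algorithms.} A statement about $\delta\to0$ alone says little about computation, since a cost exponential in $K$ and $L$ disappears in the limit. We therefore also control the additive term.

\begin{definition}[Efficiency and Overhead]\label{def:eff}
A $(1-\delta)$-correct algorithm is \textbf{efficient with overhead $\rho$} on $\cM_{p,\sigma}$ if its total computation with at most $t$ pulls is polynomial in $K$, $L$, $t$ and $\log(1/\delta)$, and
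\[
\E_\nu[\tau_\delta]\le\rho\,\cT_\nu\log(1/\delta)+\mathrm{poly}(K,L,\cT_\nu)\qquad\text{for all }\nu\in\cM_{p,\sigma}\text{ and all }\delta.
\]
\end{definition}

\section{Structural Reduction of the Lower Bound}\label{sec:reduction}

An alternative with KL budget $\eta$ can move the mean of an arm in two ways. It can reweight typical rewards, which shifts a chosen objective by about $\sqrt\eta$. Different objectives then compete for the budget, and this creates the combinatorial problem. It can also put mass $\eta$ on a point of order $\eta^{-1/p}\one$, which shifts \textit{all objectives together} by about $\eta^{1/p'}$. We call this a \textit{common shock}.

For small $\eta$, the shock is at least comparable to the reweighting exactly when $p\le2$. In that range, a small shock repairs small errors in all coordinates at once. It then suffices to approximate reweightings in sup-norm, which takes only boundedly many coordinates. We now make this precise.

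In Sections~\ref{sec:reduction} and~\ref{sec:algo}, $p\in(1,2]$, $\sigma\in(0,1)$, and $1/\eps\ge10$ is an integer. The proofs for this section are in Appendix~\ref{app:structure}.

\subsection{Structure of the Alternative Laws}

Let $\varphi(y)\defn y-1-\log y$ and $\psi(g)\defn1/\max\{1-g,\eps\}$.

\begin{lemma}[Sparse Reweighting]\label{lem:sparse}
Let $P$ be a law, and let $q^\star:\R^L\to(0,1/\eps]$ satisfy $\E_P\varphi(q^\star)\le\eta$. Let $(\xi_a)$ be finitely many bounded functions, and let $\tol,h_a>0$ satisfy $h_a\E_P\xi_a^2\le\eps^2\tol$. Then there are $\theta_a\in h_a\Z$ with $\|\theta\|_1\le\eta/\tol$ such that $q=\psi(\sum_a\theta_a\xi_a)$ satisfies
\[
\E_P\varphi(q)\le\E_P\varphi(q^\star)\qquad\text{and}\qquad|\E_P[(q-q^\star)\xi_a]|\le2\,\tol\ \text{ for all }a.
\]
\end{lemma}

For a \textit{level} $\eta>0$, set
\[
\kappa\defn\eps^{p'}\eta,\qquad R\defn\kappa^{-1/p},\qquad\tol\defn\eps\kappa,\qquad v\defn2\kappa .
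\]
Note that $R\kappa=\eps\eta^{1/p'}$. Define the features
\[
\zeta(x)\defn\min\{1,\|x\|/R\},\qquad\xi_0\defn\zeta^p,\qquad\xi_\ell(x)\defn\max\{-1,\min\{1,x_\ell/R\}\}\quad(\ell\in[L]).
\]
We have $|\xi_\ell|\le\zeta$ for $0\le\ell\le L$. Since $p\le2$, every $P\in\cD_p$ satisfies
\begin{equation}\label{eq:second}
\E_P\zeta^2\le\E_P\zeta^p\le\kappa=v/2 .
\end{equation}
The \textit{weight functions} of level $\eta$ are
\[
\cQ_\eta\defn\Big\{\psi\Big(\theta_*+\sum_{\ell=0}^L\theta_\ell\xi_\ell\Big):\ \theta_*\in\eps^3\kappa\Z,\ \ \theta_\ell\in\tfrac{\eps^3}2\Z,\ \ \|\theta\|_1\le\eps^{-p'-1}\Big\}.
\]
This family depends on neither the data nor the cone. With $s\defn2\eps^{-p'-4}$, its size is at most $(2L+3)^s(1+s/\kappa)$.

\subsection{Structure of the KL Ball}

The \textit{statistics} of level $\eta$ are the functions $\log q,\ q,\ q\xi_0,\dots,q\xi_L$ for $q\in\cQ_\eta$. An \textit{estimate} $\Eh$ assigns a number $\Eh f$ to each statistic $f$.

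\begin{definition}[Consistent Laws and Admissible Cubes]
A law $P$ is \textbf{consistent} with $\Eh$ if $\E_P\zeta^2\le v$ and $|\E_Pf-\Eh f|\le\tol$ for every statistic $f$. For $q\in\cQ_\eta$, let
\[
a\defn1-\Eh q+3\,\tol,\qquad b\defn\kappa-\Eh[q\xi_0]+3\,\tol .
\]
If $a,b\ge0$ and $-\Eh\log q\le(1+2\eps)\eta$, then $q$ defines an \textbf{admissible cube} $[\bd,\bu]\subset\R^L$. Its centre is $(R\,\Eh[q\xi_\ell])_{\ell\in[L]}$ and its half-side is $R(a^{1/p'}b^{1/p}+2\kappa)$.
\end{definition}

Here $a$ and $b$ estimate the mass and the rescaled moment that remain for a shock after reweighting by $q$. The next two results show that the cubes cover the KL ball, and that their extreme corners are almost in it.

\begin{proposition}[Covering]\label{prop:cover}
If $P$ is consistent with $\Eh$, $Q\in\cD_p$ and $\KL PQ\le\eta$, then $\bmu(Q)$ lies in the interior of an admissible cube.
\end{proposition}

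\begin{proposition}[Reachable Corners]\label{prop:corner}
Let $H\defn\log(5/\sigma)$, $\eta\le2H$ and $\eps\le1/C$. Let $P$ be consistent with $\Eh$ and satisfy $\E_P\|X\|^p\le1-\sigma$. For every admissible cube $[\bd,\bu]$ there are $Q^+,Q^-\in\cD_p$ with
\[
\KL P{Q^\pm}\le(1+C\eps)\eta,\qquad\bmu(Q^+)\ge\bu+2R\kappa\one,\qquad\bmu(Q^-)\le\bd-2R\kappa\one .
\]
\end{proposition}

\begin{remark}[Connection to KL Projections and Sparse Approximation]
For $L=1$, the closest alternative is known to be a reweighting plus one atom~\citep{ht10,ajg20}. The proof of Lemma~\ref{lem:sparse} adapts arguments from $\ell_1$-regularised maximum entropy, boosting and greedy approximation~\citep{dps07,ttv09,clarkson10}. Our addition is that, for $p\le2$, one atom pays for the sparsification error in all $L$ coordinates.
\end{remark}

\subsection{Structure of the Alt-set}

Fix levels $\eta_j=\eta_0(1+\eps)^j$ for $0\le j\le J$. For each arm $k$, fix an estimate $\Eh_k$ of the statistics of all levels. Consistency now means consistency at every level. An admissible cube of level $\eta_j$ has \textit{price} $c=\eta_{j-1}$ if $j\ge1$, and price $c=0$ if $j=0$.

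Let $\hat\bmu_k\defn(R\,\Eh_k\xi_\ell)_{\ell\in[L]}$ at level $\eta_0$, and let $S$ be the Pareto optimal set of $\hat\bmu_1,\dots,\hat\bmu_K$. Let $c_k(\bu)$ be the lowest price of an admissible cube $[\bd',\bu']$ of arm $k$ with $\bd'-\bu\notin\cC$, or $+\infty$ if there is none. We minimise $\sum_kn_k$ subject to
\begin{align}
n_k\eta_J&\ge1&&\text{for all }k\in[K],\label{eq:lp1}\\
n_ic+n_jc'&\ge1&&\text{for distinct }i,j\in S,\text{ whenever }\bu'-\bd\in\cC,\label{eq:lp2}\\
n_ic+\sum_{k\in S}n_kc_k(\bu)&\ge1&&\text{for }i\notin S.\label{eq:lp3}
\end{align}
Here $[\bd,\bu]$ ranges over the admissible cubes of arm $i$ and has price $c$. Likewise, $[\bd',\bu']$ ranges over those of arm $j$ and has price $c'$. Constraints with an infinite coefficient are dropped. Once the cube of a dominated arm is fixed, the arms of $S$ are treated separately in~\eqref{eq:lp3}. This removes the exponential search.

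\begin{theorem}[Linear Programme for the Characteristic Time]\label{thm:lp}
(a) Let $n$ be feasible, and let $P_k$ be consistent with $\Eh_k$ for each $k$. Then $\sum_kn_k\KL{P_k}{\tilde\nu_k}\ge1$ for every $\tilde\nu\in\cM_p$ with $\pf(\tilde\nu)\ne S$.

(b) Let $\nu\in\cM_{p,\sigma}$, with $\nu_k$ consistent with $\Eh_k$ for each $k$. If $\eps\le1/C$ and $\eta_0\cT_\nu\le\eps$, then $S=\pf(\nu)$ and the optimal value is at most $(1+C\eps)\cT_\nu+K/\eta_J$. The last term can be omitted when $\eta_J\ge H$.
\end{theorem}

\section{Algorithm Design: Cube-based PrePEx}\label{sec:algo}

\alg{} (Algorithm~\ref{alg:main}) works in phases $r=1,2,\dots$. Phase $r$ uses $\eta_0=\eps2^{-r}$ and the first $J$ with $\eta_J\ge1/\eps$. Define
\[
F_r\defn(J+1)(L+4)(2L+3)^s\big(1+s2^r\eps^{-p'-1}\big),\qquad
m_r\defn\Big\lceil48\cdot2^r\eps^{-3p'-9}\log\frac{4KF_r8^r}\eps\Big\rceil .
\]
The number $F_r$ bounds the number of statistics and functions $\zeta^2$ over all levels.

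\begin{algorithm}[t]
\caption{\alg{}: \textbf{Cu}be-based \textbf{P}reference-based \textbf{P}ure \textbf{E}xploration}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} confidence $\delta$, accuracy $\eps$, moment order $p$, membership oracle for $\cC$
\FOR{$r=1,2,\dots$}
\STATE \textbf{Exploration:} draw $m_r$ fresh samples of each arm $k$, and let $\Eh_k$ be the empirical averages
\STATE \textbf{Allocation:} compute $S$ and solve the linear programme \eqref{eq:lp1}--\eqref{eq:lp3}
\IF{it has an optimal solution $n$ with $\sum_kn_k\le2^r$}
\STATE \textbf{Verification:} draw $N_k=m_r+\lceil n_k\log(2^r/\delta)\rceil$ fresh samples of each arm $k$
\STATE \textbf{Stopping:} if their empirical law is consistent with $\Eh_k$ for every $k$, \textbf{return} $S$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Component 1: Sampling Rule.} Uniform exploration, whose length does not depend on $\delta$, supplies the cubes. The linear programme then allocates the samples that do depend on $\delta$. This schedule follows the explore-then-verify designs of \citet{karnin16} and \citet{td25}.

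\textbf{Component 2: Stopping Rule.} The test only checks that fresh data reproduce the estimates. The consistent laws form a convex set, so the Sanov bound of \citet{csiszar84} applies with no prefactor. Theorem~\ref{thm:lp}(a) then bounds the error probability. The threshold $\log(2^r/\delta)$ involves neither $K$ nor $L$.

\textbf{Component 3: Recommendation Rule.} The output is the set $S$ that passed verification. None of the three components uses $\sigma$.

\begin{theorem}[Sample and Computational Complexity]\label{thm:main}
Let $p\in(1,2]$ and $\sigma\in(0,1)$.

(a) \alg{} is $(1-\delta)$-correct on $\cM_p$.

(b) If $\eps\le1/C$, then for every $\nu\in\cM_{p,\sigma}$ and every $\delta\le1/4$,
\[
\E_\nu[\tau_\delta]\le(1+C\eps)\,\cT_\nu\log\frac1\delta+C\eps^{-4p'-13}\,K\cT_\nu\log\big(KL(2+\cT_\nu)\big).
\]

(c) With at most $t\ge1$ pulls, it performs at most $(Kt\log\frac1\delta)^{C}(2L)^{C\eps^{-p'-4}}$ operations and oracle calls. In this bound, $C$ depends only on $p$.

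In particular, for every $\rho>1$ there is an efficient algorithm with overhead $\rho$ on $\cM_{p,\sigma}$.
\end{theorem}

The proof is in Appendices~\ref{app:sample} and~\ref{app:time}.

\begin{corollary}[Asymptotic Optimality]\label{cor:asym}
Let $1/\eps$ be the largest integer $N\ge10$ with $(2L)^{N^{p'+4}}\le\log(1/\delta)$, or $10$ if there is none. Then \alg{} runs in time polynomial in $K$, $L$, $t$ and $\log(1/\delta)$. Moreover, $\E_\nu[\tau_\delta]/\log(1/\delta)\to\cT_\nu$ as $\delta\to0$, for every $\nu$ whose arms all satisfy $\E\|X\|^p<1$.
\end{corollary}

Indeed, $\eps\to0$ as $\delta\to0$, while the additive term is polynomial in $\log\log(1/\delta)$.

\textbf{A Fully Polynomial Variant.} Suppose that $p<2$ and that the true rewards have finite variance, as in any regular exponential family. Then shocks dominate reweightings at small levels, and constant weight functions suffice.

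\begin{theorem}[No Search over Objectives]\label{thm:fast}
Let $p\in(1,2)$ and $V\ge1$. A variant of \alg{} that takes $V$ as input is $(1-\delta)$-correct on $\cM_p$ and runs in time polynomial in $K,L,t,\log(1/\delta),V$ and $1/\eps$. Suppose that $\eps\le1/C$, $\nu\in\cM_{p,\sigma}$, and all arms satisfy $\E\|X\|^2\le V$. Then
\[
\E_\nu[\tau_\delta]\le T\log\frac1\delta+C\eps^{-4p'-13}KT\log\big(KL(2+T)\big),\qquad T\defn(1+C\eps)\cT_\nu+K(V/\eps)^{C}.
\]
\end{theorem}

The extra term in $T$ does not depend on the gaps or on $L$. It is therefore negligible on hard instances, where $\cT_\nu/K$ is large. The proof is in Appendix~\ref{app:fast}.

\section{Computational Limits: More than Two Moments}

For $p>2$, shocks become negligible as the gaps shrink. Without a margin, they are too expensive for every $p$. In both cases the combinatorial problem returns, and it obstructs every algorithm, whether or not it tracks the lower bound.

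\begin{theorem}[Hardness]\label{thm:hard}
Let $p>1$ and $\sigma\in[0,1)$, with $p>2$ or $\sigma=0$. Let $\cC=\R_+^L$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm is efficient with constant overhead on $\cM_{p,\sigma}$.
\end{theorem}

The proof (Appendix~\ref{app:hard}) uses instances with bounded rewards and independent objectives. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems~\ref{thm:main} and~\ref{thm:hard} cover all pairs $(p,\sigma)$: \textit{the infimum of the overheads of efficient algorithms is $1$ if $p\le2$ and $\sigma>0$, and is infinite otherwise.}

\begin{remark}[Connection to Robust Estimation]
\citet{hl19} describe a related contrast in robust mean estimation. There, bounded covariance admits efficient estimators that are optimal up to constants, while exploiting higher moments meets computational barriers.
\end{remark}

\section{Discussions and Future Works}

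We have determined when PrePEx under a moment bound can be solved near-optimally in polynomial time. Tractability comes from the model. A learner who must guard against rare common shocks faces a KL ball that polynomially many cubes describe almost exactly.

Our benchmark is the characteristic time of $\cM_p$. A learner who knows that the rewards are Gaussian has a different benchmark, which we do not claim to match. We identify Pareto optimal arms, and do not treat mixed policies. The exponent of $L$ in Theorem~\ref{thm:main} is of order $\eps^{-6}$ at $p=2$, so the result establishes tractability without yet giving a practical method. We have not optimised this exponent, and its true order is open. Other directions are to remove the factor $K$ from the additive term, and to allow a separate moment bound for each objective.

\appendix

\section{Structures of the Alternatives}\label{app:structure}

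\subsection{Sparse Reweighting: Proof of Lemma~\ref{lem:sparse}}

Let $\varphi^*(g)\defn\max_{0<y\le1/\eps}\{gy-\varphi(y)\}$. The maximiser is $\psi(g)$. Hence $\varphi^*(0)=0$, and $(\varphi^*)'=\psi$ is $\eps^{-2}$-Lipschitz. For $\theta\in\prod_ah_a\Z$, put $g_\theta=\sum_a\theta_a\xi_a$ and
\[
G(\theta)\defn\E_P[q^\star g_\theta-\varphi^*(g_\theta)]-\tol\,\|\theta\|_1 .
\]
We have $G(0)=0$. Since $q^\star g-\varphi^*(g)\le\varphi(q^\star)$, we also have $G(\theta)\le\eta-\tol\|\theta\|_1$. So $G$ has a maximiser $\theta$ on the lattice, and $\|\theta\|_1\le\eta/\tol$.

Let $q=\psi(g_\theta)$ and $e_a=\E_P[(q^\star-q)\xi_a]$. Replacing $\theta_a$ by $\theta_a\pm h_a$ changes the expectation in $G$ by at least
\[
\pm h_ae_a-\frac{h_a^2\,\E_P\xi_a^2}{2\eps^2}\ \ge\ h_a\big(\pm e_a-\tol/2\big).
\]
The penalty grows by at most $h_a\tol$, so optimality gives $|e_a|\le\frac32\tol$. If $\theta_a\ne0$, a step towards zero lowers the penalty by $h_a\tol$, so optimality gives $\operatorname{sign}(\theta_a)e_a\ge\tol/2$. Hence $\E_P[(q^\star-q)g_\theta]=\sum_a\theta_ae_a\ge0$.

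Finally, $q$ maximises $g_\theta y-\varphi(y)$ pointwise, so $\varphi(q)\le\varphi(q^\star)-(q^\star-q)g_\theta$. Taking expectations finishes the proof.\qed

\subsection{Covering: Proof of Proposition~\ref{prop:cover}}

Let $q_0$ be the density with respect to $P$ of the absolutely continuous part of $Q$. Then $\KL PQ=-\E_P\log q_0$ and $\E_Pq_0\le1$, so $\E_P\varphi(q_0)\le\eta$.

Let $q^\star=\min\{q_0,1/\eps\}$, which is positive $P$-almost surely. Then $\varphi(q^\star)\le\varphi(q_0)$. For $y\ge1/\eps\ge10$ we have $\log(\eps y)\le\eps y/e\le\eps\varphi(y)$. Hence $-\E_P\log q^\star\le(1+\eps)\eta$.

Apply Lemma~\ref{lem:sparse} to the constant function $1$ with step $\eps^3\kappa$, and to $\xi_0,\dots,\xi_L$ with step $\eps^2\tol/v=\eps^3/2$. These steps are allowed because $\E_P\xi_\ell^2\le\E_P\zeta^2\le v$. As $\eta/\tol=\eps^{-p'-1}$, we obtain a function $q\in\cQ_\eta$. The identity $-\log y=\varphi(y)+1-y$ gives
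\[
-\Eh\log q\le-\E_P\log q^\star+3\,\tol\le(1+2\eps)\eta .
\]

The non-negative measure $Q'=Q-q^\star P$ has mass $1-\E_Pq^\star\le a$. It also satisfies
\[
\int(\|x\|/R)^p\,dQ'\le\kappa-\E_P[q^\star\xi_0]\le b .
\]
Thus $a,b\ge0$, and $q$ defines an admissible cube. By H\"older's inequality, $\int|x_\ell|/R\,dQ'\le a^{1/p'}b^{1/p}$. Moreover, $|x_\ell/R-\xi_\ell(x)|\le(\|x\|/R)^p$, and the right side has $q^\star P$-integral at most $\kappa$. Therefore
\[
\big|\mu_\ell(Q)/R-\Eh[q\xi_\ell]\big|\le a^{1/p'}b^{1/p}+\kappa+3\,\tol<a^{1/p'}b^{1/p}+2\kappa .
\]
This proves the claim.\qed

\subsection{Reachable Corners: Proof of Proposition~\ref{prop:corner}}

We use the data-processing bound
\begin{equation}\label{eq:dp}
\KL PQ\ge P(\cE)\log\frac1{Q(\cE)}-\log2\qquad\text{for every event }\cE .
\end{equation}

\begin{lemma}\label{lem:shift}
(i) If $\E\|X\|^p\le2$ under both $P$ and $Q$, then $\|\bmu(P)-\bmu(Q)\|\le4\KL PQ^{1/p'}$.

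(ii) There is $c_0=c_0(p,\sigma)\in(0,1)$ such that $\bmu(Q)\le(1-c_0)\one$ whenever $Q\in\cD_p$, $\E_P\|X\|^p\le1-\sigma$ and $\KL PQ\le4H$.
\end{lemma}

\begin{proof}
(i) Let $W=(P+Q)/2$ and $w=\frac12\,d(P-Q)/dW$, so that $|w|\le1$. Since $p'\ge2$,
\[
\int|w|^{p'}dW\le\int w^2\,dW\le\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL PQ .
\]
Now apply H\"older's inequality to $\mu_\ell(P)-\mu_\ell(Q)=2\int x_\ell w\,dW$.

(ii) The function $\Gamma(y)=|y|^p-1-p(y-1)$ is non-negative and vanishes only at $1$. Also $\E_Q\Gamma(X_\ell)\le p(1-\mu_\ell(Q))$. Let $\cE=\{|x_\ell|^p\le1-\sigma/2\}$. Markov's inequality gives $P(\cE)\ge\sigma/2$, and then~\eqref{eq:dp} gives $Q(\cE)\ge e^{-2(4H+1)/\sigma}$. On $\cE$, $\Gamma(x_\ell)$ is bounded below by a positive constant depending only on $p$ and $\sigma$. The claim follows.
\end{proof}

We construct $Q^+$. The construction of $Q^-$ is symmetric, with $-\one$ in place of $\one$. For $\eps\le1/C$ we have $\kappa\le1\le R$.

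\textbf{Step 1: An almost feasible law.} Let $q$ define the cube, and let $\cE=\{\|x\|\le R\}$. Then $P(\cE^c)\le\kappa$. Consider the measure
\[
\tilde Q\defn(q\,1_{\cE}+\eps\,1_{\cE^c})\,P+a\,\Dirac\big(R(b/a)^{1/p}\one\big),
\]
where the atom is omitted if $a=0$. By consistency, its mass is at most $\E_Pq+\eps\kappa+a\le1+5\,\tol$. Its $p$-th moment is at most $R^p(\E_P[q\xi_0]+\eps\kappa+b)\le1+5\eps$.

Since $b\ge0$, we have $\E_P[q1_{\cE^c}]\le\E_P[q\xi_0]\le\kappa+4\,\tol\le2\kappa$. Also $\E_P[1_{\cE^c}\|X\|/R]\le\kappa$. Hence
\[
\frac1R\int x_\ell\,d\tilde Q\ge\Eh[q\xi_\ell]-\tol-2\kappa-\eps\kappa+a^{1/p'}b^{1/p}\ge\frac{u_\ell}R-5\kappa .
\]
Let $Q_1$ be $\tilde Q/(1+5\,\tol)$, with the missing mass placed at the origin. Its $p$-th moment is at most $1+5\eps$. H\"older's inequality gives $|\int x_\ell\,d\tilde Q|\le2$, so normalising changes this integral by at most $10\,\tol\le R\kappa$. Thus $\bmu(Q_1)\ge\bu-6R\kappa\one$. Using $q\le1/\eps$ and $\kappa\le\eps^2\eta$, we also get
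\[
\KL P{Q_1}\le5\,\tol-\E_P\log q+2P(\cE^c)\log\tfrac1\eps\le(1+2\eps)\eta+6\,\tol+2\kappa\log\tfrac1\eps\le(1+3\eps)\eta .
\]

\textbf{Step 2: Using the margin.} Let $\alpha=6\eps/\sigma\le1$ and $Q_2=(1-\alpha)Q_1+\alpha P$. Its $p$-th moment is at most $1+5\eps-\alpha\sigma=1-\eps$. By convexity, $\KL P{Q_2}\le(1+3\eps)\eta\le4H$. By Lemma~\ref{lem:shift}(i), the mixing moves each coordinate of the mean by at most $4\alpha(2\eta)^{1/p'}\le(36/\sigma)R\kappa$. So $\bmu(Q_2)\ge\bu-(6+36/\sigma)R\kappa\one$.

\textbf{Step 3: A common shock.} Define the constant $A$ by $c_0A^{1/p'}/2=8+36/\sigma$. Let $\gamma=A\eps\eta$, which is at most $1/2$ for $\eps\le1/C$. Put
\[
y=\Big(1+\frac\eps{2\gamma}\Big)^{1/p},\qquad Q^+=(1-\gamma)Q_2+\gamma\,\Dirac(y\one).
\]
The $p$-th moment of $Q^+$ is at most $(1-\gamma)(1-\eps)+\gamma+\eps/2\le1$. Its cost satisfies
\[
\KL P{Q^+}\le\KL P{Q_2}-\log(1-\gamma)\le(1+3\eps+2A\eps)\eta .
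\]
By Lemma~\ref{lem:shift}(ii) and $y\ge1$, every coordinate of the mean rises by at least
\[
\gamma(y-1+c_0)\ge c_0\gamma y\ge c_0\gamma^{1/p'}(\eps/2)^{1/p}\ge(8+36/\sigma)R\kappa .
\]
Hence $\bmu(Q^+)\ge\bu+2R\kappa\one$.\qed

\subsection{The Linear Programme: Proof of Theorem~\ref{thm:lp}}

We use $\cC+\R^L_+\subseteq\cC$, $\cC+\intr\R^L_+\subseteq\intr\cC$, and $0\notin\intr\cC$.

\textbf{Part (a).} If some $\KL{P_k}{\tilde\nu_k}$ exceeds $\eta_J$, then~\eqref{eq:lp1} gives the claim. Otherwise, apply Proposition~\ref{prop:cover} to each arm at the lowest level that is at least its divergence. The mean $\tilde\bmu_k$ then lies in the interior of an admissible cube $[\bd_k,\bu_k]$ of price at most $\KL{P_k}{\tilde\nu_k}$.

One of the following holds:
\begin{enumerate}
\item There are distinct $i,j\in S$ with $\tilde\bmu_j-\tilde\bmu_i\in\cC$.
\item There is $i\notin S$ with $\tilde\bmu_k-\tilde\bmu_i\notin\intr\cC$ for all $k\in S$.
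\end{enumerate}
Indeed, if both fail, then every arm outside $S$ is dominated by an arm of $S$, and no arm of $S$ dominates another. By transitivity, $\pf(\tilde\nu)=S$, which is excluded.

In the first case $\bu_j-\bd_i\in\cC$, and~\eqref{eq:lp2} gives the claim. In the second case $\bd_k-\bu_i\notin\cC$ for all $k\in S$. So $c_k(\bu_i)\le\KL{P_k}{\tilde\nu_k}$, and~\eqref{eq:lp3} gives the claim.

\textbf{Part (b).} We first show that, for any $\nu\in\cM_{p,\sigma}$,
\begin{equation}\label{eq:floor}
\text{every sufficient allocation has }n_k\ge1/H\text{ for all }k,\quad\text{and hence}\quad\cT_\nu\ge K/H.
\end{equation}
All means satisfy $\|\bmu_k\|\le(1-\sigma)^{1/p}\le1-\sigma/2$. Replacing $\nu_k$ by $\frac\sigma5\nu_k+(1-\frac\sigma5)\Dirac(\pm\one)\in\cD_p$ has KL cost at most $H$. With the plus sign, arm $k$ dominates all the others. With the minus sign, it is dominated by all of them. One of the two changes the Pareto set, which proves~\eqref{eq:floor}.

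Fix a sufficient $n^\star$ with $\sum_kn_k^\star\le(1+\eps)\cT_\nu$. By~\eqref{eq:floor}, $\eta_0\le H$, so a cube of price $c<H$ has level at most $2H$. Proposition~\ref{prop:corner} lets us \textit{push} the mean of the arm strictly above $\bu$, or strictly below $\bd$, at cost at most $(1+C\eps)(c+\eta_0)$. Suppose that pushing a set $I$ of arms, using cubes of prices $c^{(k)}<H$, produces an instance in $\Lambda(\nu)$. Sufficiency and $\eta_0\cT_\nu\le\eps$ give
\begin{equation}\label{eq:push}
\sum_{k\in I}n_k^\star c^{(k)}\ge\frac1{1+C\eps}-\eps(1+\eps)\ge\frac1{1+C_1\eps}
\end{equation}
for a constant $C_1$. In particular, pushes of price zero never change the Pareto set.

By consistency and~\eqref{eq:second}, $q\equiv1$ defines an admissible cube of price zero that contains $\hat\bmu_k$. If $i\in\pf(\nu)\setminus S$, then $\hat\bmu_j-\hat\bmu_i\in\cC$ for some $j\ne i$. Pushing $i$ down and $j$ up makes $i$ dominated at price zero. If $i\in S\setminus\pf(\nu)$, pushing $i$ up and all other arms down makes $i$ undominated at price zero. Both contradict~\eqref{eq:push}, so $S=\pf(\nu)$.

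We claim that $(1+C_1\eps)n^\star$ satisfies~\eqref{eq:lp2} and~\eqref{eq:lp3}. A constraint containing a price of at least $H$ holds by~\eqref{eq:floor}. For any other constraint~\eqref{eq:lp2}, push $i$ down and $j$ up, so that $j$ dominates $i\in S$. For any other constraint~\eqref{eq:lp3}, push $i$ up, and push each $k\in S$ down using a cube that attains $c_k(\bu)$. Then no arm of $S$ dominates $i\notin S$. In both cases the Pareto set differs from $S$, and~\eqref{eq:push} proves the claim.

Constraint~\eqref{eq:lp1} follows from~\eqref{eq:floor} if $\eta_J\ge H$. Otherwise, add $1/\eta_J$ to each coordinate.\qed

\section{Sample Complexity of \alg}\label{app:sample}

\subsection{Stopping Criterion: Proof of Theorem~\ref{thm:main}(a)}

Let $\nu\in\cM_p$. Condition on the history up to the start of the verification in phase $r$, and suppose that $S\ne\pf(\nu)$. Let $\cE_k$ be the event that the verification sample of arm $k$ has a consistent empirical law. These events are independent, and we may assume that each has positive probability.

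Let $W_k$ be the law of that sample given $\cE_k$. Its $N_k$ marginals all equal one law $P_k$, which is the conditional expectation of the empirical law. Consistency consists of finitely many linear inequalities in the law, so $P_k$ is consistent. Superadditivity of the divergence from a product measure gives
\[
-\log\Pb(\cE_k)=\KL{W_k}{\nu_k^{\otimes N_k}}\ge N_k\KL{P_k}{\nu_k}.
\]
Theorem~\ref{thm:lp}(a) with $\tilde\nu=\nu$ now gives $\prod_k\Pb(\cE_k)\le\delta2^{-r}$. Summing over $r$ proves correctness.\qed

\subsection{Concentration Result}

Call a phase \textit{good} if the following holds for every arm and level, in the exploration sample and in the verification sample if one is drawn. Every statistic has an empirical average within $\tol/4$ of its expectation, and the average of $\zeta^2$ is at most $3v/4$.

\begin{lemma}\label{lem:conc}
For $\nu\in\cM_p$, given the earlier phases, phase $r$ is good with probability at least $1-\eps8^{-r}$.
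\end{lemma}

\begin{proof}
Both $\psi$ and $\log\psi$ are $\eps^{-2}$-Lipschitz, $q\le1/\eps$, and $|\sum_\ell\theta_\ell\xi_\ell|\le\eps^{-p'-1}\zeta$. So every statistic satisfies $|f(x)-f(0)|\le B\zeta(x)$ with $B=\eps^{-p'-3}$. By~\eqref{eq:second}, its variance is at most $B^2\kappa$, and it deviates from its mean by at most $2B$.

Each sample has size at least $m_r$, and $\kappa\ge\eps^{p'+1}2^{-r}$. By Bernstein's inequality, one average misses by more than $\tol/4$ with probability at most
\[
2\exp\Big(-\frac{m_r\eps^2\kappa}{48B^2}\Big)\le2\exp\Big(-\frac{m_r\eps^{3p'+9}}{48\cdot2^r}\Big)\le\frac{\eps8^{-r}}{2KF_r}.
\]
The variable $\zeta^2\in[0,1]$ has mean at most $v/2$. By the multiplicative Chernoff bound, its average exceeds $3v/4$ with probability at most $e^{-m_rv/24}$. This is below the displayed bound whenever $v\ge\eps^{p'+5}\kappa$. A union bound over two samples, $K$ arms and $F_r$ functions finishes the proof.
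\end{proof}

\subsection{Expected Sample Complexity: Proof of Theorem~\ref{thm:main}(b)}\label{app:expect}

We may assume $\cT_\nu<\infty$. In a good phase, every $\nu_k$ is consistent with $\Eh_k$, and verification succeeds if it is run. Also $\eta_J\ge1/\eps\ge H$. By Theorem~\ref{thm:lp}(b), in a good phase with $2^r\ge\cT_\nu$ the programme has value at most $T'\defn(1+C\eps)\cT_\nu$.

Suppose that a good phase runs verification. Theorem~\ref{thm:lp}(a) with $P_k=\nu_k$ and $\tilde\nu=\nu$ shows that $S=\pf(\nu)$. The same result then shows that $n$ is sufficient. Hence $\cT_\nu\le\sum_kn_k\le2^r$, and so $\sum_kn_k\le T'$. Such a phase is the last one.

Let $r^\star$ be the least $r\ge1$ with $2^r\ge T'$, and let $\hat r$ be the last phase. Every good phase $r\ge r^\star$ stops. By Lemma~\ref{lem:conc}, $\Pb(\hat r\ge r)\le8^{-(r-1)}$ for $r>r^\star$, so $\E\hat r\le r^\star+1$. A phase that is not good verifies only if $\sum_kn_k\le2^r$. Therefore
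\[
\E_\nu[\tau_\delta]\le\sum_{r\ge1}\Pb(\hat r\ge r)K(2m_r+1)+T'\,\E\log\frac{2^{\hat r}}\delta+\sum_{r\ge1}\eps4^{-r}\log\frac{2^r}\delta .
\]
The last sum is at most $\eps\log(1/\delta)$. Since $J\le C(r+\log\frac1\eps)/\eps$, we have $\log F_r\le C\eps^{-p'-4}(r+\log L)$. Hence $m_r\le C2^r\eps^{-4p'-13}(r+\log(KL))$. By~\eqref{eq:floor}, $2^{r^\star}\le2T'+2\le CT'$. Summing the geometric series gives
\begin{equation}\label{eq:final}
\E_\nu[\tau_\delta]\le(T'+\eps)\log\frac1\delta+C\eps^{-4p'-13}KT'\log\big(KL(2+T')\big).
\end{equation}
Finally, $\eps\le H\eps\cT_\nu$ by~\eqref{eq:floor}.\qed

\section{Algorithmic Complexity}\label{app:time}

\subsection{Time Complexity: Proof of Theorem~\ref{thm:main}(c)}

In phase $r$, each sample updates at most $F_r$ averages. Each arm has at most $F_r$ cubes. The programme has $O(K^2F_r^2)$ constraints and is built with $O(K^2F_r^2)$ membership queries. Its coefficients are zeros and levels, which are rationals of length polynomial in $r$ and $1/\eps$. It is therefore solved in time polynomial in $K$ and $F_r$. Phase $r\ge2$ starts only after at least $2^{r-1}$ pulls, and $F_r\le(2^r/\eps)^C(2L+3)^{s+1}$. This gives the stated bound.

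Finite precision suffices. Compute the averages of the statistics to within $\tol/8$, and those of $\zeta^2$ to within $v/8$. Accept a verification if the two computed averages of each statistic differ by at most $7\,\tol/8$, and the computed average of $\zeta^2$ is at most $7v/8$. Acceptance then implies consistency, and good phases are still accepted. Round the cubes outwards by at most $R\kappa$, which the margin in Proposition~\ref{prop:corner} absorbs. Round each $\hat\bmu_k$ by at most $R\kappa$, which keeps it in its cube. All these steps need only polynomially many bits.\qed

\subsection{The Fully Polynomial Variant: Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Let $\bar\eta\defn(\eps^{p'+5}/(2V))^{p/(2-p)}$. We make three changes to \alg.
\begin{enumerate}
\item Let $J$ be the last index with $\eta_J\le\bar\eta$, and skip the phases with $\eta_0>\bar\eta$.
\item Use $v=\eps^{p'+5}\kappa$ in the definition of consistency.
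\item Keep only the constant weight functions, those with $\theta_0=\dots=\theta_L=0$.
\end{enumerate}

In the proof of Proposition~\ref{prop:cover}, the step for $\xi_0,\dots,\xi_L$ becomes $\eps^2\tol/v=\eps^{-p'-2}$. This exceeds $\eta/\tol$, so Lemma~\ref{lem:sparse} returns $\theta_0=\dots=\theta_L=0$. Hence Proposition~\ref{prop:cover} still holds. The proofs of Proposition~\ref{prop:corner}, Theorem~\ref{thm:lp} and correctness are unchanged.

If $\E\|X\|^2\le V$, then at every level
\[
\E\zeta^2\le V/R^2=V\kappa^{(2-p)/p}\kappa\le V\bar\eta^{(2-p)/p}\kappa=v/2 .
\]
So Lemma~\ref{lem:conc} holds, and the true laws are consistent in good phases.

Since $\eta_J\ge\bar\eta/2$, Theorem~\ref{thm:lp}(b) bounds the value of the programme by $T'=(1+C\eps)\cT_\nu+2K/\bar\eta$. No phase with $2^r\ge T'$ is skipped. Appendix~\ref{app:expect} now gives~\eqref{eq:final} with this $T'$, and $T'+\eps\le T$. There are only $L(2^r/\eps)^C$ statistics per phase, which gives the running time.\qed

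\section{Hardness: Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the hardness of gap Set Cover~\citep{bglr93}. For every constant integer $g\ge2$, the following problem is NP-hard. Given sets $A_1,\dots,A_d$ with union $[N]$ and an integer $k\ge1$, distinguish the case in which at most $k$ sets cover $[N]$ (\textsc{yes}) from the case in which every cover has at least $gk$ sets (\textsc{no}). We may assume $N\ge2$ and $gk\le d$.

Suppose that an algorithm is efficient with overhead $\rho\ge1$. Let $w=1$ if $\sigma=0$. Otherwise, let $w>0$ be a rational with $w^p\le1-\sigma$. Fix $g\ge2^{14}\rho/w^2$. Choose an integer $1/\Delta$, polynomial in $Nd$, such that $Nd\Delta\le w/4$. If $w<1$, then $p>2$, and we also require $(Nd)^{p-1}\Delta^{p-2}\le1/32$.

\textbf{The instance.} There are $L=d+N$ objectives, and the arms are $0,1,\dots,N$. Arm $0$ has independent coordinates, uniform on $\{-w,w\}$. Each arm $e\in[N]$ is deterministic. Its coordinate $\ell\le d$ equals $\Delta$ if $e\in A_\ell$, and $w$ otherwise. Its coordinate $d+e$ equals $w$, and its remaining coordinates equal $w/2$. Every arm has $\|X\|=w$ almost surely. Thus $\nu\in\cM_{p,\sigma}$, and $\pf(\nu)=[N]$.

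\begin{lemma}\label{lem:bet}
Let $P$ be the law of an arm, $Q\in\cD_p$ and $\lambda\in[1,Nd]$. Let $Y$ be an average of some coordinates, or its negative, and put $z=\E_QY-\E_PY$. Then $\KL PQ\ge\lambda\Delta^2/64$ in each of two cases: (i) $z\ge\Delta/2$ and $\operatorname{Var}_PY\le1/\lambda$; (ii) $z\ge w/4$.
\end{lemma}

\begin{proof}
Let $\theta=\lambda\Delta/8\le w/32$, and define
\[
f(x)=1-\theta(Y(x)-\E_PY)+(4\theta)^p(\|x\|^p-w^p).
\]
Since $\theta|Y(x)|\le\frac14+(4\theta\|x\|)^p$, we have $f>1/2$. The Donsker--Varadhan inequality gives $\KL PQ\ge\E_P\log f-\log\E_Qf$. We use $y-y^2\le\log(1+y)$ for $|y|\le1/2$ on the first term, and $\log y\le y-1$ on the second. This yields
\[
\KL PQ\ge\theta z-\theta^2\operatorname{Var}_PY-(4\theta)^p(1-w^p).
\]
By the choice of $\Delta$, the last term is at most $\theta\Delta/4$. In both cases, the right side is then at least $\theta\Delta/8=\lambda\Delta^2/64$.
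\end{proof}

\textbf{The \textsc{no} case.} We claim that $n_0=64/(gk\Delta^2)$ and $n_e=64/(Nd\Delta^2)$ form a sufficient allocation. Let $\tilde\nu\in\cM_p$ satisfy $\sum_in_i\KL{\nu_i}{\tilde\nu_i}<1$.

By Lemma~\ref{lem:bet}(i) with $\lambda=Nd$, each coordinate mean of each arm $e$ moves by less than $\Delta/2$. Now take $\lambda=gk$. By part~(i), fewer than $gk$ coordinates of arm $0$ have mean at least $\Delta/2$, because the average of any $gk$ coordinates has variance at most $1/(gk)$ under $\nu_0$. By part~(ii), none has mean at least $w/4$.

The sets indexed by these fewer than $gk$ coordinates miss some element $e$, and arm $e$ still dominates arm $0$. Each arm $e'\in[N]$ remains strictly best in coordinate $d+e'$. So $\pf(\tilde\nu)=[N]$, which proves the claim. Hence $\cT_\nu\le128/(gk\Delta^2)$.

\textbf{The \textsc{yes} case.} Bias the coordinates of arm $0$ that belong to a cover of size at most $k$, so that each has mean $2\Delta$. Arm $0$ becomes Pareto optimal. The KL cost is at most $-\frac k2\log(1-4\Delta^2/w^2)\le4k\Delta^2/w^2$.

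\textbf{The decision procedure.} Let $\delta=2^{-B}$, where $B\ge10$ is a sufficiently large polynomial in $Nd$. Simulate the algorithm for $t_0=\lfloor w^2B/(32k\Delta^2)\rfloor$ pulls. This takes polynomial time. Answer \textsc{no} exactly on the event $\cE$ that the algorithm has stopped and returned $[N]$.

In the \textsc{no} case, $\cT_\nu$ is polynomial in $Nd$, and so is the additive term of Definition~\ref{def:eff}. As $\log2<1$, a large enough $B$ gives $\E_\nu[\tau_\delta]\le128\rho B/(gk\Delta^2)$. By Markov's inequality, $\Pb(\tau_\delta>t_0)\le2^{12}\rho/(gw^2)\le1/4$. Hence $\Pb(\cE)\ge3/4-\delta\ge2/3$.

In the \textsc{yes} case, $\cE$ has probability at most $\delta$ under the biased instance. Apply~\eqref{eq:dp} to the laws of the first $t_0$ rounds. By the chain rule,
\[
\Pb(\cE)\,B\log2-\log2\le4t_0k\Delta^2/w^2\le B/8,
\]
so $\Pb(\cE)\le1/3$. The procedure thus solves gap Set Cover with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

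\end{document}
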